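\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\fz}{f_{\mathbf z}}
\newcommand{\fs}{f^\star}
\newcommand{\muH}{\mu_{\rm H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}

\title{Sharp Rates for Robust Kernel Regression with Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine the minimax prediction error of kernel regression when the conditional $(1+\epsilon)$-moment of the response is only square integrable and the input distribution is arbitrary. Feng and Wu recently derived a rate for regularized Huber regression in this setting. We first show that the same estimator, under the same assumptions, converges polynomially faster for all values of the moment, capacity and approximation exponents $\epsilon,q,\beta$. For $\beta>\epsilon/(1+\epsilon)$ the new rate is its exact worst-case rate. The minimax rate has a phase transition at $q=\min\{1,2/(1+\epsilon)\}$, where a fractional power of $\log n$ appears, and below this point Huber regression can be suboptimal. We then show that a robustification scale depending on the leverage of each observation attains the minimax rate, up to constants, for all $\epsilon,q,\beta$ and without an embedding condition. The minimax result extends to conditional moments in $L^r$, $2\le r\le\infty$, and has a high-confidence version that needs no knowledge of the exponents.
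\end{abstract}

\section{Introduction and Overview}

This paper asks how fast a kernel method can learn a conditional mean when the response has only a moment of order $1+\epsilon$, and when even this moment is an unbounded function of the input. Our starting point is the analysis of Huber regression by Feng and Wu \cite{FW25}, whose setting we recall first.

\subsection{Huber regression with Tikhonov regularization}

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$ be an i.i.d.\ sample from a distribution $\rho$ on $\mathcal X\times\mathbb R$, where $\mathcal X\subset\mathbb R^d$. Write $\rho_x$ for the law of $x$, $\fs(x)=\E[y|x]$ and $\varepsilon=y-\fs(x)$. Let $K$ be a measurable kernel with $\kappa^2=\sup_xK(x,x)<\infty$ and with separable reproducing kernel Hilbert space $\HK$. The Huber loss $\ell_\sigma(t)$ equals $t^2$ for $|t|\le\sigma$ and $2\sigma|t|-\sigma^2$ otherwise. Its derivative is $2\psi_\sigma$, where $\psi_\sigma(t)=\max\{-\sigma,\min\{t,\sigma\}\}$. The Huber estimator is
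\begin{equation}\label{huber}
\fz=\arg\min_{f\in\HK}\Big\{\frac1n\sum_{i=1}^n\ell_\sigma(y_i-f(x_i))+\lambda\|f\|_K^2\Big\}.
\end{equation}
As in \cite{FW25}, an estimator $f$ is judged by its prediction error $\|f-\fs\|_{2,\rho}^2$, where $\|\cdot\|_{r,\rho}$ is the norm of $L^r(\rho_x)$.

\subsection{A close look at the assumptions and the known rate}

\begin{assumption}\label{A1}
For some $\epsilon>0$ and $r\in[2,\infty]$, the function $a(x)=\E[|y|^{1+\epsilon}|x]$ satisfies $\|a\|_{r,\rho}\le A$. Moreover, $\|\fs\|_\infty\le M$.
\end{assumption}

\begin{assumption}\label{A2}
For some $q\in(0,2)$, the sup-norm covering numbers of the unit ball $\mathcal B_1$ of $\HK$ satisfy $\log\mathcal N(\mathcal B_1,\eta)\le c_K\eta^{-q}$ for all $\eta>0$. We also allow $q=2$, which by convention means that no covering condition is imposed.
\end{assumption}

\begin{assumption}\label{A3}
For some $\beta\in(0,1]$ and all $\lambda>0$,
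\[
\mathcal D(\lambda):=\min_{f\in\HK}\big\{\|f-\fs\|_{2,\rho}^2+\lambda\|f\|_K^2\big\}\le c_\beta\lambda^\beta .
\]
\end{assumption}

We denote the minimizer by $f_\lambda$. For a given kernel, $\mathcal P_r$ is the set of all $\rho$ satisfying Assumptions \ref{A1} and \ref{A3}. The setting of \cite{FW25} is $r=2$; covering exponents of $2$ or more, which are allowed there, fall under our case $q=2$. The main theorem of \cite{FW25} states that, for suitable $\sigma$ and $\lambda$, with probability at least $1-\delta$,
\begin{equation}\label{old}
\|\fz-\fs\|_{2,\rho}^2\preccurlyeq\big(\log(8/\delta)+\log\log\log n\big)^2\,n^{-\beta/\mu_{\rm FW}}\log n,
\end{equation}
where $\mu_{\rm FW}=(1+q)\big(\frac1\alpha+\frac{1+\beta}2\big)$ and $\alpha=\min\{2\epsilon/\beta,\,1+\epsilon,\,2\}$.

\subsection{Rates under weak moments: the settled and the unsettled}

With light tails the benchmark is $n^{-2\beta/(2\beta+q)}$ \cite{CD07}. For small $\beta$, kernel ridge regression is known to reach it under an additional embedding condition \cite{SHS09,FS20}. Mollenhauer et al.\ \cite{MMMG25} keep this rate in the well-specified case when a conditional moment of order at least three is bounded. Wang \cite{W26} extends their approach to random features and to misspecified targets under an embedding condition. Li and Neykov \cite{LN26} characterize the minimax rate over star-shaped classes when the conditional variance is bounded and the $L^2(\rho_x)$-norm is known up to equivalence.

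Less is known without a variance. For linear models with bounded conditional moments, sharp rates are due to Sun, Zhou and Fan \cite{SZF20} and to Tajdini et al.\ \cite{TLSJ26}. Ding, Li and Xue \cite{DLX25} give nonparametric upper bounds for least squares and for deep Huber regression, the latter with bounded conditional moments. Upper bounds for nonparametric Huber regression also appear in \cite{FW22,FW25} and in work of Liu and Lian \cite{LL26}. We know the last paper only through the accounts in \cite{LN26,W26}, and \cite{W26} reports that matching lower bounds are lacking in this line of work. To our knowledge, neither the minimax rate under Assumptions \ref{A1}--\ref{A3} nor the true rate of \eqref{huber} was known. The difficulty specific to this setting is that $a$ is unbounded, so the noise can concentrate on the inputs that influence the fit most.

\subsection{What this paper adds to the literature}

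Put $p=1+\epsilon$ and
\[
\theta=\min\Big\{\frac\epsilon p,\frac12\Big\},\qquad q_r=2-\frac1\theta\Big(1-\frac2{rp}\Big),\qquad
\mu_\star=\frac\beta{2\theta}+\frac q2+\frac{\beta\,(q_r-q)_+}2 .
\]
Note that $q_r\le q_2=\min\{1,2/p\}$ and $q_\infty\le0$. Let $L_r(t)=(\log t)^{1-q/2}$ if $q=q_r$ and $L_r(t)=1$ otherwise, and define
\begin{equation}\label{Phi}
\Phi_r(n)=\big(L_r(n)/n\big)^{\beta/\mu_\star}.
\end{equation}

First, we improve the exponent in \eqref{old} for every $(\epsilon,q,\beta)$, without changing the estimator or the assumptions (Theorem \ref{thm:rate}). For $\beta>\epsilon/p$, no deterministic choice of $(\sigma,\lambda)$ does better in the worst case (Theorems \ref{thm:lower} and \ref{thm:huberlower}).

Second, we prove that $\Phi_r(n)$ is the minimax rate. An explicit estimator with leverage-dependent scales attains it on $\mathcal P_r$ for every kernel satisfying Assumption \ref{A2} (Theorem \ref{thm:upper}). For some such kernel, no estimator does better (Theorem \ref{thm:lower}). The two bounds agree up to constants, including the logarithm at $q=q_r$. Table \ref{tab} gives examples.

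Finally, we reach this rate at high confidence without knowing $\epsilon,r,q,\beta$. The only loss is a power of $\log\log n$ when $\beta=1$ and $q<q_r$ (Theorem \ref{thm:adapt}).

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc}
$(\epsilon,q,\beta)$ & $\fz$ in \cite{FW25} & $\fz$ in Theorem \ref{thm:rate} & minimax\\ \hline
$(1/2,\,1/2,\,1)$ & $1/3$ & $1/2$ & $1/2$\\
$(1,\,3/2,\,1)$ & $4/15$ & $4/7$ & $4/7$\\
$(3,\,1,\,1)$ & $1/3$ & $2/3$ & $2/3$\\
$(1/2,\,1/2,\,1/2)$ & $4/17$ & $2/5$ & $4/9$\\
$(3,\,1,\,1/4)$ & $1/9$ & $1/4$ & $1/3$
\end{tabular}
\caption{Exponent of $1/n$ in the prediction error, for $r=2$.}\label{tab}
\end{table}

\noindent\textbf{Road-map.} Section \ref{sec:lev} turns the covering condition into a bound on leverage. Section \ref{sec:lower} proves the minimax lower bound. Section \ref{sec:huber} analyzes Huber regression, and Section \ref{sec:opt} constructs the optimal estimators. Section \ref{sec:disc} compares the rates and discusses their scope, and Section \ref{sec:conc} concludes.

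\medskip
\noindent\textbf{Notation and conventions.} Constants may depend on $\epsilon,r,q,\beta,A,M,\kappa,c_K,c_\beta$ and on nothing else. This applies to the constants hidden in $\preccurlyeq$, $\succcurlyeq$, $\asymp$ and in the word ``large''. For $0<\delta<1$ we set $n_\delta=n/\log(4/\delta)$. We write $u\vee v=\max\{u,v\}$, $u_+=u\vee0$ and $K_x=K(x,\cdot)$.

\section{Knowing Where the Leverage Lies is Essential}\label{sec:lev}

For a finite measure $\nu$ on $\mathcal X$, let $T_\nu=\int K_x\otimes K_x\,\mathrm d\nu(x)$, a positive trace-class operator on $\HK$. The passage from entropy to eigenvalues in the next lemma is standard (see \cite{SHS09}). What matters here is that sup-norm entropy controls all measures at once.

\begin{lemma}\label{lem:trace}
Under Assumption \ref{A2}, there is a constant $c_1\ge1\vee\kappa^2$ such that for every finite measure $\nu$ and every $\lambda>0$,
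\[
\tr\big((T_\nu+\lambda)^{-1}T_\nu\big)\le c_1\big(\nu(\mathcal X)/\lambda\big)^{q/2}.
\]
\end{lemma}

\begin{proof}
By scaling we may assume $\nu(\mathcal X)=1$. For $q=2$, use $\tr T_\nu\le\kappa^2$. For $q<2$, let $t_1\ge t_2\ge\cdots$ be the positive eigenvalues of $T_\nu$. Within the span of the first $j$ eigenvectors, $\mathcal B_1$ contains the $L^2(\nu)$-ball of radius $\sqrt{t_j}$. A sup-norm cover is also an $L^2(\nu)$-cover, so comparing volumes gives $e^j\le\mathcal N(\mathcal B_1,\sqrt{t_j}/e)$. Hence $\#\{j:t_j>t\}\le c_Ke^qt^{-q/2}$, and
\[
\sum_j\frac{t_j}{t_j+\lambda}=\int_0^\infty\frac{\lambda\,\#\{j:t_j>t\}}{(t+\lambda)^2}\,\mathrm dt
\le c_Ke^q\lambda^{-q/2}\int_0^\infty\frac{t^{-q/2}}{(1+t)^2}\,\mathrm dt.\qedhere
\]
\end{proof}

For a probability measure $\nu$ and $\lambda>0$, define the \emph{leverage} of $x$ and its \emph{rank} by
\[
h_\nu(x)=\langle K_x,(T_\nu+\lambda)^{-1}K_x\rangle_K,\qquad s_\nu(x)=\nu\{x':h_\nu(x')\ge h_\nu(x)\}.
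\]
Operator analyses such as \cite{CD07,FS20} use the mean and the supremum of $h_\nu$. We need its whole distribution.

\begin{theorem}\label{thm:lev}
Under Assumption \ref{A2}, for every probability measure $\nu$, every $x\in\mathcal X$ and every $t\in[0,1]$,
\[
h_\nu(x)\le c_1\lambda^{-q/2}\big(s_\nu(x)\vee\lambda\big)^{q/2-1},\qquad \nu\{s_\nu\le t\}\le t .
\]
\end{theorem}

\begin{proof}
Let $\nu'$ be the restriction of $\nu$ to $E_x=\{h_\nu\ge h_\nu(x)\}$. Its mass is $s_\nu(x)$. Since $T_{\nu'}\preceq T_\nu$, Lemma \ref{lem:trace} gives
\[
h_\nu(x)s_\nu(x)\le\int h_\nu\,\mathrm d\nu'=\tr\big((T_\nu+\lambda)^{-1}T_{\nu'}\big)\le\tr\big((T_{\nu'}+\lambda)^{-1}T_{\nu'}\big)\le c_1\big(s_\nu(x)/\lambda\big)^{q/2}.
\]
This proves the first claim if $s_\nu(x)\ge\lambda$. Otherwise use $h_\nu\le\kappa^2/\lambda$. The set $\{s_\nu\le t\}$, if nonempty, is a countable increasing union of sets $E_x$ of measure at most $t$. This proves the second claim.
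\end{proof}

For $0<m\le1$, put
\[
\omega_r=\frac{2-q}{2-q_r},\qquad J_r(m)=\int_0^1(t\vee m)^{-\omega_r}\,\mathrm dt .
\]
By Theorem \ref{thm:lev}, $s_\nu$ is stochastically at least as large as a uniform variable. Evaluating $J_r$ in the cases $\omega_r<1$, $\omega_r=1$ and $\omega_r>1$, we get
\begin{equation}\label{J}
\int(s_\nu\vee m)^{-\omega_r}\,\mathrm d\nu\le J_r(m),\qquad 1\le J_r(m)^{1-q_r/2}\preccurlyeq m^{-(q_r-q)_+/2}L_r(e/m).
\end{equation}
In particular, for $\lambda\le1$ the population leverage $h=h_{\rho_x}$ satisfies
\begin{equation}\label{Lambda}
\Lambda:=\|h\|_{2/(2-q_2),\rho}\le c_1\lambda^{-q/2}J_2(\lambda)^{1-q_2/2}\preccurlyeq\lambda^{-(q\vee q_2)/2}L_2(e/\lambda).
\end{equation}

\section{How Slowly Must Every Estimator Converge?}\label{sec:lower}

\subsection{An extremal kernel}

On $\mathcal X=\{0,1,2,\dots\}$, let $K_q(j,j)=j^{1-2/q}$ for $j\ge1$ and let all other values of $K_q$ be zero. Functions in its Hilbert space vanish at $0$, and $\|f\|_K^2=\sum_{j\ge1}j^{2/q-1}f(j)^2$. The following entropy bound is classical \cite{C81}; we include a short proof.

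\begin{lemma}
The kernel $K_q$ satisfies Assumption \ref{A2}.
\end{lemma}

\begin{proof}
Let $q<2$ and $b=2/q-1>0$. Round each value of $f\in\mathcal B_1$ towards zero to a multiple of $\eta$. This shows that $\mathcal N(\mathcal B_1,\eta)$ is at most the number of integer sequences with $\sum_jj^bk_j^2\le\eta^{-2}$. With $\Theta(t)=\sum_{k\in\mathbb Z}e^{-tk^2}$, the logarithm of this number is, for any $t>0$, at most
\[
t\eta^{-2}+\sum_{j\ge1}\log\Theta(tj^b)\le t\eta^{-2}+t^{-1/b}\int_0^\infty\log\Theta(u^b)\,\mathrm du .
\]
The integral is finite. Take $t=\eta^{2-q}$.
\end{proof}

\subsection{The minimax lower bound}

We use Assouad's method \cite{T09} with two-point laws familiar from heavy-tailed mean estimation \cite{DLLO16}. The new feature is where the moment budget is spent. It goes to frequent inputs if $q>q_r$, to rare inputs if $q<q_r$, and to all scales in between if $q=q_r$.

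\begin{theorem}\label{thm:lower}
Let $K=K_q$ and let $n$ be large. For every estimator $\hat f$ there is $\rho\in\mathcal P_r$ such that, with probability at least $1/16$,
\[
\|\hat f-\fs\|_{2,\rho}^2\succcurlyeq\Phi_r(n).
\]
If $q<2$ and $q\ne q_r$, the same holds when $\HK$ is the Sobolev space $H^{1/q}[0,1]$.
\end{theorem}

\begin{proof}
\emph{The inputs.} Let $\lambda=(L_r(n)/n)^{1/\mu_\star}$ and $m=\lambda^\beta=\Phi_r(n)$. Put $k_1=\lceil(m/\lambda)^{q/2}\rceil$ and $k_2=\lfloor\lambda^{-q/2}/2\rfloor$, so that $k_2/k_1\asymp m^{-q/2}$ is large. Let $I$ be the set of integers in
\[
(k_2,2k_2]\ \text{ if }q>q_r,\qquad(k_1,2k_1]\ \text{ if }q<q_r,\qquad(k_1,2k_2]\ \text{ if }q=q_r .
\]
Set $S=\sum_{j\in I}1/j\ge1/2$ and $t_j=\lambda j^{2/q}\in[m,1]$ for $j\in I$. In the three cases we have, respectively, $t_j\asymp1$, $t_j\asymp m$ and $S\asymp\log n$. Give $j\in I$ the mass
\[
\pi_j=t_j/j=\lambda j^{2/q-1}=\lambda^{q/2}t_j^{1-q/2}.
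\]
These masses sum to at most $\lambda(2k_2)^{2/q}\le1$. Put the remaining mass at $(x,y)=(0,0)$.

\emph{The responses.} For a small constant $c>0$, define
\[
u_j=c\sqrt{m/(St_j)},\qquad b_j=A(St_j)^{-1/r},\qquad v_j=u_jb_j^{-1/p}=cA^{-1/p}\sqrt m\,(St_j)^{-\theta(1-q_r/2)}.
\]
Here $\theta(1-q_r/2)=\frac12-\frac1{rp}\in(0,\frac12]$. Since $St_j\ge m/2$, we have $u_j\le M$ and $v_j\le1$ for small $c$. Given signs $\iota\in\{\pm1\}^I$, define $\rho_\iota$ by the following law of $y$ at $x=j$.
\begin{itemize}
\item If $\epsilon\le1$, then $y=\iota_jb_j^{1/p}v_j^{-1/\epsilon}$ with probability $v_j^{1/\theta}$, and $y=0$ otherwise.
\item If $\epsilon>1$, then $y=\pm b_j^{1/p}$ with probabilities $(1\pm\iota_jv_j)/2$.
\end{itemize}
In both cases $\fs(j)=\iota_ju_j$ and $a(j)=b_j$. The Hellinger affinity of the laws for $\iota_j=1$ and $\iota_j=-1$ is at least $1-v_j^{1/\theta}$.

Since $\sum_j\pi_j/(St_j)=1$, we have $\|a\|_{r,\rho}=A$, $\|\fs\|_{2,\rho}^2=c^2m$ and $\|\fs\|_K^2=c^2m/\lambda$. Testing with $f=0$ and $f=\fs$ gives
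\begin{equation}\label{Dcheck}
\mathcal D(\lambda')\le c^2m\min\{1,\lambda'/\lambda\}\le c^2(\lambda')^\beta\qquad\text{for all }\lambda'>0 .
\end{equation}
Thus $\rho_\iota\in\mathcal P_r$ for small $c$.

\emph{The testing bound.} In all three cases,
\[
n\pi_jv_j^{1/\theta}=(cA^{-1/p})^{1/\theta}\,n\lambda^{\frac\beta{2\theta}+\frac q2}\,t_j^{(q_r-q)/2}S^{-(1-q_r/2)}\preccurlyeq c^{1/\theta}\,\frac{n\lambda^{\mu_\star}}{L_r(n)}=c^{1/\theta}.
\]
Fix $c$ so small that the left side is at most $1/4$. If $\iota$ and $\iota'$ differ only at $j$, the affinity of $\rho_\iota^n$ and $\rho_{\iota'}^n$ is then at least $(1-\frac1{4n})^n\ge\frac34$. By Le Cam's inequality, the two error probabilities of any test sum to at least half the squared affinity, and hence to at least $1/4$.

Let $\hat\iota_j\in\{\pm1\}$ be the sign of $\hat f(j)$, and let $Z=\sum_{j\in I}(jS)^{-1}\mathbf 1\{\hat\iota_j\ne\iota_j\}\in[0,1]$. For uniformly random $\iota$ we obtain $\E Z\ge1/8$, so $\Pr(Z\ge1/16)\ge1/16$. The last bound therefore holds for some fixed $\iota$. Since $\|\hat f-\fs\|_{2,\rho}^2\ge c^2mZ$, the first claim follows.

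\emph{Sobolev spaces.} The space $H^{1/q}[0,1]$ satisfies Assumption \ref{A2} by \cite{BS67}. If $q\ne q_r$, then $I$ consists of the integers in some $(k,2k]$. Take $k$ disjointly supported copies $\varphi_j$ of a smooth bump, of height one and width $1/k$, all vanishing at $0$. Move the atom $j$ to the peak of $\varphi_j$. The bound $\|\sum_j\iota_ju_j\varphi_j\|_{H^l}^2\preccurlyeq k^{2l-1}\sum_ju_j^2$ is immediate for integers $l\ge0$, and it follows for $l=1/q$ by interpolation. So $\fs$ agrees $\rho_x$-almost surely with a function of squared norm $\preccurlyeq c^2m/\lambda$. This is all that was needed of the kernel.
\end{proof}

\section{Error Analysis and Error Bounds for Huber Regression}\label{sec:huber}

\subsection{Error analysis through the gradient}

In this section Assumption \ref{A1} holds with $r=2$. The upper bounds do not use $M$. We replace the comparison of risks in \cite{FW25} by a bound on the gradient at $f_\lambda$ and a bound on the curvature near $f_\lambda$. This kind of localization was used for linear Huber regression in \cite{SZF20}. Half the gradient of the objective in \eqref{huber} is
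\[
G(f)=\lambda f-\frac1n\sum_{i=1}^n\psi_\sigma(y_i-f(x_i))K_{x_i}.
\]
Write $T_\lambda=T_{\rho_x}+\lambda$, $\phi(x)=T_\lambda^{-1/2}K_x$ and $\|g\|_\lambda^2=\|g\|_{2,\rho}^2+\lambda\|g\|_K^2=\|T_\lambda^{1/2}g\|_K^2$. Then
\[
\|\phi(x)\|_K^2=h(x),\qquad g(x)=\langle T_\lambda^{1/2}g,\phi(x)\rangle_K,\qquad\E[\phi\otimes\phi]\preceq I .
\]
Let $\bar h\ge1$ be any almost sure upper bound for $h$. With $\Lambda=\|h\|_{2/(2-q_2),\rho}$ as in \eqref{Lambda}, set
\begin{equation}\label{E}
\mathcal E=\mathcal D(\lambda)+\sigma^{-2\epsilon}+\frac{\sigma^{(1-\epsilon)_+}\Lambda}{n_\delta}+\frac{\sigma^2\bar h}{n_\delta^2}.
\end{equation}

We use two published inequalities. The first is \cite[Lemma 2]{SZ07}. If $\xi_i$ are i.i.d.\ in a Hilbert space and $\|\xi_i\|\le B$, then with probability at least $1-\delta/2$,
\begin{equation}\label{vec}
\Big\|\frac1n\sum_i\xi_i-\E\xi_1\Big\|\le\frac{2B}{n_\delta}+\sqrt{\frac{2\,\E\|\xi_1\|^2}{n_\delta}} .
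\end{equation}
The second is the Bernstein inequality of \cite{HKZ12}. If $X_i$ are i.i.d.\ centered symmetric matrices with $X_i\preceq I$, $\E X_i^2\preceq vI$ and $\tr\E X_i^2\le vk$, then for $t\ge3$,
\begin{equation}\label{mat}
\Pr\Big\{\lambda_{\max}\Big(\frac1n\sum_iX_i\Big)>\sqrt{\frac{2vt}n}+\frac t{3n}\Big\}\le\frac{kt}{e^t-t-1}\le ke^{-t/2}.
\end{equation}
It extends to Hilbert--Schmidt operators on $\HK$ by applying it to an increasing sequence of finite-dimensional compressions.

\begin{lemma}\label{lem:grad}
There is a constant $C_1$ such that, if $n_\delta\ge\bar h$, then with probability at least $1-\delta/2$,
\[
\|T_\lambda^{-1/2}G(f_\lambda)\|_K\le C_1\sqrt{\mathcal E}.
\]
\end{lemma}

\begin{proof}
Jensen's inequality gives $\E[|\varepsilon|^p|x]\le2^pa(x)$. Since $\E[\varepsilon|x]=0$ and $|\psi_\sigma(t)-t|\le\sigma^{-\epsilon}|t|^p$, we obtain the first of the bounds
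\[
\big|\E[\psi_\sigma(\varepsilon)|x]\big|\le2^pa(x)\sigma^{-\epsilon},\qquad\E[\psi_\sigma(\varepsilon)^2|x]\le4\sigma^{(1-\epsilon)_+}a(x)^{q_2}.
\]
The second follows from $\psi_\sigma(t)^2\le\sigma^{1-\epsilon}|t|^p$ if $\epsilon\le1$, and from Jensen's inequality if $\epsilon>1$.

Let $\xi=\psi_\sigma(y-f_\lambda(x))\phi(x)$, so that $\|\xi\|_K\le\sigma\sqrt{\bar h}$. The factor $\psi_\sigma(y-f_\lambda(x))$ differs from $\psi_\sigma(\varepsilon)$ by at most $|\fs(x)-f_\lambda(x)|$. For any $w\in L^2(\rho_x)$,
\[
\|\E[w(x)\phi(x)]\|_K=\sup_{\|g\|_\lambda\le1}\int wg\,\mathrm d\rho_x\le\|w\|_{2,\rho}.
\]
H\"older's inequality gives $\int a^{q_2}h\,\mathrm d\rho_x\le A^{q_2}\Lambda$. Therefore
\[
\|\E\xi\|_K\le2^pA\sigma^{-\epsilon}+\sqrt{\mathcal D(\lambda)},\qquad\E\|\xi\|_K^2\le8A^{q_2}\sigma^{(1-\epsilon)_+}\Lambda+2\bar h\,\mathcal D(\lambda).
\]
Also $\|\lambda T_\lambda^{-1/2}f_\lambda\|_K^2\le\lambda\|f_\lambda\|_K^2\le\mathcal D(\lambda)$. Now apply \eqref{vec}.
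\end{proof}

\begin{lemma}\label{lem:curv}
Let $\chi_i=\mathbf 1\{|y_i-f_\lambda(x_i)|\le\sigma/2\}$. There is a constant $C_0\ge1\vee36C_1^2$ with the following property. If
\begin{equation}\label{cond}
n_\delta\ge C_0\bar h\log(e\bar h)\qquad\text{and}\qquad\sigma^2\ge C_0\bar h\,\mathcal E,
\end{equation}
then with probability at least $1-\delta/2$,
\[
\frac1n\sum_{i=1}^n\chi_ig(x_i)^2+\lambda\|g\|_K^2\ge\frac12\|g\|_\lambda^2\qquad\text{for all }g\in\HK .
\]
\end{lemma}

\begin{proof}
Let $\chi$ be the same indicator for $(x,y)$, and let $w(x)=\Pr(\chi=0|x)$. If $\chi=0$, then $|\varepsilon|>\sigma/4$ or $|\fs(x)-f_\lambda(x)|>\sigma/4$. Hence $w\le(8/\sigma)^pa+4|\fs-f_\lambda|/\sigma$, and $\|w\|_{2,\rho}\preccurlyeq\sqrt{\mathcal E}/\sigma$. For large $C_0$, it follows that
\[
\E[(1-\chi)g(x)^2]\le\|g\|_{\infty,\rho}\|g\|_{2,\rho}\|w\|_{2,\rho}\le\sqrt{\bar h}\,\|w\|_{2,\rho}\|g\|_\lambda^2\le\tfrac14\|g\|_\lambda^2 .
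\]
Next let $X_i=\E[\chi\,\phi\otimes\phi]-\chi_i\,\phi(x_i)\otimes\phi(x_i)$. Then $X_i\preceq I$ and $\E X_i^2\preceq\E[h\,\phi\otimes\phi]$, so \eqref{mat} applies with $v=k=\bar h$. Take $t=2\log(8\bar h/\delta)\preccurlyeq\log(e\bar h)\log(4/\delta)$. For large $C_0$, with probability at least $1-\delta/2$,
\[
\frac1n\sum_i\chi_ig(x_i)^2\ge\E[\chi g(x)^2]-\tfrac14\|g\|_\lambda^2\qquad\text{for all }g\in\HK .
\]
The two displays together give the claim.
\end{proof}

\subsection{The resulting error bounds}

Define
\[
\tau=\frac12\max\Big\{\frac\beta\epsilon,\,1-\beta\Big\},\qquad\muH=\beta+\frac{q\vee q_2}2+(1-\epsilon)_+\tau .
\]

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{A1}--\ref{A3} hold with $r=2$. There are constants $B,B'$ such that, for large $n_\delta$, the choice
\[
\lambda=B'\max\Big\{\Big(\frac{L_2(n_\delta)}{n_\delta}\Big)^{1/\muH},\ \frac{\log n_\delta}{n_\delta}\Big\},\qquad\sigma=B\lambda^{-\tau}
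\]
gives, with probability at least $1-\delta$,
\[
\|\fz-\fs\|_{2,\rho}^2\preccurlyeq\Big(\frac{L_2(n_\delta)}{n_\delta}\Big)^{\beta/\muH}+\Big(\frac{\log n_\delta}{n_\delta}\Big)^\beta .
\]
\end{theorem}

If $\beta>\epsilon/p$, then $\tau=\beta/(2\epsilon)$ and
\begin{equation}\label{muH}
\muH=\frac\beta{2\theta}+\frac{q\vee q_2}2>1,
\end{equation}
so the second term of the bound can be dropped. The bound has the minimax order $\Phi_2(n_\delta)$ in each of three cases: $\beta=1$; $q\ge q_2$ and $\beta>\epsilon/p$; and $\epsilon\ge1$, $q\ge q_2$ and $\beta+q/2>1$.

We deduce Theorem \ref{thm:rate} from the following proposition.

\begin{proposition}\label{prop:oracle}
Under \eqref{cond}, with probability at least $1-\delta$, we have $\|\fz-\fs\|_{2,\rho}^2\preccurlyeq\mathcal E$.
\end{proposition}

\begin{proof}
Work on the events of Lemmas \ref{lem:grad} and \ref{lem:curv}, and let $R=3C_1\sqrt{\mathcal E}$. Suppose that $\|\fz-f_\lambda\|_\lambda>R$. Choose $g$ with $\|g\|_\lambda=R$ such that $f_\lambda+g$ lies on the segment from $f_\lambda$ to $\fz$. Convexity gives
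\[
\langle G(f_\lambda+g),g\rangle_K\le\langle G(\fz),g\rangle_K=0 .
\]
By \eqref{cond}, $|g(x_i)|\le\sqrt{\bar h}R\le\sigma/2$ almost surely. The function $\psi_\sigma$ is nondecreasing, and it is the identity on $[-\sigma,\sigma]$. Hence
\[
\langle G(f_\lambda+g)-G(f_\lambda),g\rangle_K\ge\lambda\|g\|_K^2+\frac1n\sum_i\chi_ig(x_i)^2\ge\frac{R^2}2 .
\]
These two displays contradict the bound $|\langle G(f_\lambda),g\rangle_K|\le R^2/3$ from Lemma \ref{lem:grad}. Therefore $\|\fz-f_\lambda\|_\lambda\le R$, and $\|\fz-\fs\|_{2,\rho}\le R+\sqrt{\mathcal D(\lambda)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
We first check that $\mu':=\tau+(1+\beta)/2$ is at most $\muH\vee1$. If $\beta\le\epsilon/p$, then $\mu'=1$. Otherwise $\mu'=\frac12+\frac{\beta p}{2\epsilon}$. For $\epsilon\le1$ this is at most $\muH$ by \eqref{muH}. For $\epsilon>1$,
\[
\muH-\mu'\ge\beta+\frac1p-\mu'=\frac{\epsilon-1}2\Big(\frac\beta\epsilon-\frac1p\Big)>0 .
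\]
Let $B^2=C_0c_1(c_\beta+2)$ and $B'\ge eC_0c_1$. For large $n_\delta$ we have $ec_1/n_\delta\le\lambda\le1$, and we take $\bar h=c_1/\lambda$. The first condition in \eqref{cond} holds because $n_\delta\lambda\ge B'\log n_\delta$.

The first two terms of \eqref{E} sum to at most $(c_\beta+1)\lambda^\beta$. By \eqref{Lambda}, the last two sum to at most a constant, independent of $B'$, times
\[
\lambda^\beta\Big(\frac{\lambda^{-\muH}L_2(n_\delta)}{n_\delta}+\frac{\lambda^{-2\mu'}}{n_\delta^2}\Big)\le\lambda^\beta\big((B')^{-\muH}+(B')^{-2}\big).
\]
Choosing $B'$ large gives $\mathcal E\le(c_\beta+2)\lambda^\beta$. Then $C_0\bar h\,\mathcal E\le B^2\lambda^{\beta-1}\le\sigma^2$, and Proposition \ref{prop:oracle} applies.
\end{proof}

\subsection{Can another tuning do better?}

For $\beta>\epsilon/p$ and $q\ge q_2$, Theorem \ref{thm:lower} shows that it cannot. The next result covers $q<q_2$. If also $\beta<1$, then $\muH>\mu_\star$, so the scheme \eqref{huber} misses the minimax rate by a power of $n$.

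\begin{theorem}\label{thm:huberlower}
Let $K=K_q$, $q<q_2$, $\beta>\epsilon/p$, and let $n$ be large. For every deterministic pair $\sigma,\lambda>0$ there is $\rho\in\mathcal P_2$ such that $\|\fz-\fs\|_{2,\rho}^2\succcurlyeq n^{-\beta/\muH}$ with probability at least $1/32$.
\end{theorem}

\begin{proof}
Multiplying $y$ and $\sigma$ by a constant multiplies $\fz$ by that constant. It therefore suffices to meet the assumptions with any constants independent of $n,\sigma,\lambda$. Let $\lambda_n=n^{-1/\muH}$, $m=\lambda_n^\beta$ and $Y=m^{-1/(2\epsilon)}$. In each case below, $\rho_x$ is supported on $\{0,j\}$ for one $j\ge1$, and $y=0$ at $x=0$. The value $t=\fz(j)$ then solves
\begin{equation}\label{score}
\frac1n\sum_{i:\,x_i=j}\psi_\sigma(y_i-t)=\lambda j^{2/q-1}t .
\end{equation}

\emph{Case 1: $\lambda\ge\lambda_n$.} Let $j$ be the least integer with $j^{2/q-1}\ge1/\lambda_n$, and let $(x,y)=(j,\sqrt m)$ almost surely. Assumption \ref{A3} follows as in \eqref{Dcheck}. Equation \eqref{score} forces $0<t\le\sqrt m-t$, so the error is at least $m/4$.

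\emph{Case 2: $\sigma\le Y/8$.} Let $x=1$ almost surely. Let $y=Y$ with probability $Y^{-p}$, and $y=0$ otherwise. Then $a(1)=1$, $\fs(1)=\sqrt m$ and $\mathcal D(\lambda')\le\min\{1,\lambda'\}$. With probability at least $1/2$, the fraction $\hat\pi$ of nonzero responses is at most $2Y^{-p}<1/2$. By \eqref{score}, $t\ge0$ and $(1-\hat\pi)\psi_\sigma(t)\le\hat\pi\sigma$. Thus $\psi_\sigma(t)<\sigma$, and $t\le4\sigma Y^{-p}\le\sqrt m/2$. The error is again at least $m/4$.

\emph{Case 3: $\lambda<\lambda_n$ and $\sigma>Y/8$.} Let $\rho_x(\{1\})=\lambda_n$, and let $y$ be symmetric given $x=1$. If $\epsilon\le1$, take $|y|=Y$ with conditional probability $\lambda_n^{-1/2}Y^{-p}$ and $y=0$ otherwise. If $\epsilon>1$, take $|y|=\lambda_n^{-1/(2p)}$. Since $\beta>\epsilon/p$, we have $Y^p\ge\lambda_n^{-1/2}$. So these laws are well defined and $|y|\le Y$. Using \eqref{muH}, in both cases
\[
\fs=0,\qquad\|a\|_{2,\rho}=1,\qquad n\Pr(y\ne0)\ge1,\qquad\E y^2=n\lambda_nm .
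\]
The sum $Z=\sum_i\psi_\sigma(y_i)$ has i.i.d.\ symmetric terms with a single nonzero modulus, and $|\psi_\sigma(y)|\ge|y|/8$. Hence $\E Z^2\ge n^2\lambda_nm/64$ and $\E Z^4\le4(\E Z^2)^2$. By the Paley--Zygmund inequality, $Z^2\ge\E Z^2/2$ with probability at least $1/16$. By Markov's inequality, at most $32n\lambda_n$ inputs equal $1$ with probability at least $31/32$. On both events, \eqref{score} and the Lipschitz property of $\psi_\sigma$ give $|Z|\le33n\lambda_n|t|$. The error is then $\lambda_nt^2\ge m/(128\cdot33^2)$.
\end{proof}

\section{Leverage-Dependent Robustification is Minimax Optimal}\label{sec:opt}

\subsection{The estimator and its error}

Case 3 above shows what goes wrong: $\fz$ fits large noise at a few inputs of high leverage. Because $\fs$ is bounded, ignoring the responses at a fraction $m$ of the inputs costs only $O(m)$. This suggests a scale that depends on the leverage rank.

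Fix $\lambda,m,\sigma>0$ and $\gamma\ge0$. To predict at $x$, set $x_0=x$ and $N=n+1$. Let $\mathbf K$ be the Gram matrix of $x_0,\dots,x_n$, and define
\[
H=\mathbf K(\mathbf K+N\lambda I)^{-1},\qquad s_i=\frac{\#\{j:H_{jj}\ge H_{ii}\}}N,\qquad\sigma_i=\sigma s_i^\gamma\,\mathbf 1\{s_i>m\},
\]
\begin{equation}\label{new}
\hat f(x)=\psi_M\Big(\sum_{i=1}^nH_{0i}\,\psi_{\sigma_i}(y_i)\Big).
\end{equation}
Each prediction requires one matrix inversion. Making robustification depend on leverage is the idea behind the estimators of Mallows and Schweppe type \cite{HRRS86}. Adding the query point to the design, and the leave-one-out analysis, come from distribution-free linear regression \cite{V01,FoW02,MVZ21}. The rank-based scales and their analysis are what we add.

Two reductions enlarge $\mathcal P_r$ and leave $\Phi_r$ unchanged. If $r=\infty$, replace it by a finite $r$ with $q_r<q$. If $\epsilon>1$, replace $(\epsilon,r,A)$ by $(1,rp/2,A^{2/p})$. This is allowed because $\E[y^2|x]\le a(x)^{2/p}$, and it preserves $\theta$ and $q_r$. All parameter choices and proofs in this section refer to the reduced values, so that $\epsilon\le1$, $\theta=\epsilon/p$ and $r<\infty$. We choose
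\begin{equation}\label{tune}
\lambda=\Big(\frac{L_r(n)}n\Big)^{1/\mu_\star},\quad m=\lambda^\beta,\quad\sigma=\big(VJ^{1/r}\big)^{-1/p},\quad\gamma=\frac1p\Big(1-\frac q2-\frac{\omega_r}r\Big),
\end{equation}
where $V=\lambda^{-q/2}/N$ and $J=J_r(m)$. Since $\omega_r\le2-q$ and $r\ge2$, we have $\gamma\in[0,1]$.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{A1}--\ref{A3} hold with any $\epsilon>0$, $r\in[2,\infty]$, $q\in(0,2]$ and $\beta\in(0,1]$. For large $n$, the estimator \eqref{new} with the parameters \eqref{tune} satisfies
\[
\E\|\hat f-\fs\|_{2,\rho}^2\preccurlyeq\Phi_r(n).
\]
The bound persists if $\lambda$, $m$ and the function $s\mapsto\sigma s^\gamma$ on $[1/N,1]$ are changed by factors bounded above and below by positive constants.
\end{theorem}

\begin{proof}
\emph{Leaving one out.} Let $(x_0,y_0)\sim\rho$ be independent of the sample. Let $\mathbf u=(\psi_{\sigma_i}(y_i))_{i=0}^n$ and $\mathbf f=(\fs(x_i))_{i=0}^n$, and let $\Delta$ be the diagonal part of $H$. If we train on all pairs except the $j$th and predict at $x_j$, we obtain the same $H$ and the same scales, up to relabeling. The prediction before clipping is therefore the $j$th entry of $(H-\Delta)\mathbf u$. Clipping at $M$ does not increase the error, so exchangeability gives
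\begin{equation}\label{loo}
\E\|\hat f-\fs\|_{2,\rho}^2\le\frac1N\,\E\,|(H-\Delta)\mathbf u-\mathbf f|^2,
\end{equation}
where $|\cdot|$ is the Euclidean norm.

Condition on the inputs, and let $\nu$ be their empirical measure. Then $NH_{ii}=h_\nu(x_i)$ and $s_i=s_\nu(x_i)$. Lemma \ref{lem:trace} and Theorem \ref{thm:lev} give
\[
\tr H\le c_1NV,\qquad H_{ii}\le c_1w_i\ \text{ with }w_i=Vs_i^{q/2-1},\qquad\#\{i:s_i\le m\}\le Nm .
\]

\emph{Bias.} Write $a_i=a(x_i)$, and let $\bar{\mathbf u}$ be the conditional mean of $\mathbf u$. We have
\[
(H-\Delta)\bar{\mathbf u}-\mathbf f=(H-\Delta)(\bar{\mathbf u}-\mathbf f)-\Delta\mathbf f-(I-H)\mathbf f .
\]
Both $H$ and $\Delta$ lie between $0$ and $I$, so $\|H-\Delta\|\le1$. Moreover,
\[
|\bar{\mathbf u}-\mathbf f|^2\le M^2Nm+\sum_{s_i>m}a_i^2\sigma_i^{-2\epsilon},\qquad|\Delta\mathbf f|^2\le M^2\tr H .
\]
The vector $H\mathbf f$ consists of the fitted values of kernel ridge regression on noiseless data. Comparing that fit with $f_\lambda$ gives
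\[
\frac1N|(I-H)\mathbf f|^2\le\int(f_\lambda-\fs)^2\,\mathrm d\nu+\lambda\|f_\lambda\|_K^2,
\]
and the right side has expectation $\mathcal D(\lambda)$.

\emph{Variance.} The entries of $\mathbf u$ are conditionally independent, and $\sum_jH_{ji}^2\le H_{ii}$. The conditional variances of the entries of $(H-\Delta)\mathbf u$ thus sum to at most $c_1\sum_{s_i>m}a_i\sigma_i^{1-\epsilon}w_i$. Inserting these bounds in \eqref{loo}, we obtain
\begin{equation}\label{risk}
\E\|\hat f-\fs\|_{2,\rho}^2\preccurlyeq\mathcal D(\lambda)+m+V+\E\,\frac1N\sum_{s_i>m}\big(a_i^2\sigma_i^{-2\epsilon}+a_i\sigma_i^{1-\epsilon}w_i\big).
\end{equation}

\emph{Balancing.} For $s_i>m$ put $b_i=(s_i^{-\omega_r}/J)^{1/r}$. Then $\sigma_i^p=b_i/w_i$ by \eqref{tune}, and $N^{-1}\sum_{s_i>m}b_i^r\le1$ by \eqref{J}. Let $W=VJ^{1-q_r/2}$. Since $w_i=Wb_i^{r(1-q_r/2)}$ and $r\theta(2-q_r)=r-2/p$, we have $b_i^{2/p}w_i^{2\theta}=W^{2\theta}b_i^r$. Consequently,
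\[
a_i^2\sigma_i^{-2\epsilon}+a_i\sigma_i^{1-\epsilon}w_i=\Big(\frac{a_i^2}{b_i^2}+\frac{a_i}{b_i}\Big)W^{2\theta}b_i^r\le2W^{2\theta}(a_i^r+b_i^r),
\]
where we used $r\ge2$. The last term of \eqref{risk} is thus at most $2(A^r+1)W^{2\theta}$. By \eqref{J} and \eqref{tune},
\[
V\le W\preccurlyeq\lambda^{-q/2-\beta(q_r-q)_+/2}\,\frac{L_r(n)}n=m^{1/(2\theta)}\le m .
\]
Every term of \eqref{risk} is therefore $\preccurlyeq m=\Phi_r(n)$. Bounded changes of the parameters alter these estimates only by constant factors.
\end{proof}

\subsection{High confidence without knowing the exponents}

We now select among estimators of the form \eqref{new} by median-of-means comparisons, following \cite{LM20,LeL20}.

\begin{theorem}\label{thm:adapt}
There is an estimator $\tilde f$, built from the sample, $K$, $M$ and $\delta$ alone, with the following property. Under Assumptions \ref{A1}--\ref{A3} and for large $n_\delta$, with probability at least $1-\delta$,
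\[
\|\tilde f-\fs\|_{2,\rho}^2\preccurlyeq
\begin{cases}\Phi_r(n_\delta/\log\log n_\delta),&\text{if }\beta=1\text{ and }q<q_r,\\ \Phi_r(n_\delta),&\text{otherwise.}\end{cases}
\]
If $\epsilon,r,q,\beta$ are known, the bound $\Phi_r(n_\delta)$ is attainable in all cases.
\end{theorem}

\begin{proof}
Write $\err(f)=\|f-\fs\|_{2,\rho}^2$.

\emph{Candidates.} From the first half of the sample, form $k=\lceil\log(2/\delta)\rceil$ disjoint blocks of size $n'=\lfloor n/(2k)\rfloor\asymp n_\delta$. On each block, form \eqref{new} for all
\[
\lambda,\ m,\ 1/\sigma\in\{2^{-j}:0\le j\le(\log n')^2\},\qquad\gamma\in\{j/\lceil\log n'\rceil:0\le j\le\lceil\log n'\rceil\}.
\]
Call the resulting family $\mathcal F$. For large $n'$, the values of $\lambda,m,1/\sigma$ prescribed by \eqref{tune} lie between a fixed negative power of $n'$ and $1$. So one grid point matches \eqref{tune} up to the bounded factors allowed in Theorem \ref{thm:upper}. By Markov's inequality, on each block its error exceeds $e$ times its mean with probability at most $1/e$. Hence, with probability at least $1-\delta/2$, some $g_0\in\mathcal F$ has $\err(g_0)\preccurlyeq\Phi_r(n_\delta)$.

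\emph{Selection.} Condition on $\mathcal F$. For $f,g\in\mathcal F$, the variable
\[
Z_{f,g}=(f(x)-g(x))(f(x)+g(x)-2y)
\]
has mean $\err(f)-\err(g)$. Let $k'$ be the least odd integer above $8\log(2|\mathcal F|^2/\delta)$. From the second half of the sample, form $k'$ disjoint blocks of size $n''=\lfloor n/(2k')\rfloor$. Since $|\mathcal F|\preccurlyeq k(\log n')^7$, we have $n''\succcurlyeq n_\delta/\log\log n_\delta$. Let $\hat Z_{f,g}$ be the median of the block averages of $Z_{f,g}$, and let $\tilde f$ minimize $\max_{g\in\mathcal F}\hat Z_{f,g}$ over $f\in\mathcal F$.

Let $r'=r/(r-1)$ and $\zeta=\min\{1,2/(pr')\}=1-\theta(q_r)_+$. The candidates are bounded by $M$, so H\"older's inequality gives
\[
(\E|Z_{f,g}|^p)^{1/p}\preccurlyeq\Big(\int|f-g|^p(1+a)\,\mathrm d\rho_x\Big)^{1/p}\preccurlyeq\|f-g\|_{pr',\rho}\preccurlyeq\|f-g\|_{2,\rho}^\zeta .
\]
For independent centered $\xi_i$ and $1\le p\le2$, we have $\E|\sum\xi_i|^p\le2\sum\E|\xi_i|^p$ \cite{BE65}. So for a constant $C$, a block average deviates from its mean by more than $C\|f-g\|_{2,\rho}^\zeta(n'')^{-\theta}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-k'/8}$. A union bound and Young's inequality show that, with probability at least $1-\delta/2$, all pairs satisfy
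\[
|\hat Z_{f,g}-\err(f)+\err(g)|\le\tfrac14\|f-g\|_{2,\rho}^2+\eta\le\tfrac12\big(\err(f)+\err(g)\big)+\eta,
\]
where $\eta\asymp(n'')^{-2\theta/(2-\zeta)}$. On this event,
\[
\tfrac12\err(\tilde f)-\tfrac32\err(g_0)-\eta\le\max_g\hat Z_{\tilde f,g}\le\max_g\hat Z_{g_0,g}\le\tfrac32\err(g_0)+\eta .
\]
Thus $\err(\tilde f)\le6\err(g_0)+4\eta$. Finally,
\[
\frac{2-\zeta}{2\theta}=\frac1{2\theta}+\frac{(q_r)_+}2\le\frac{\mu_\star}\beta,
\]
with equality only if $\beta=1$ and $q\le q_r$. If the inequality is strict, then $\eta\preccurlyeq\Phi_r(n_\delta)$. The same holds if $q=q_r$, because $L_r(n_\delta)$ absorbs $\log\log n_\delta$. In the remaining case, $\eta\preccurlyeq\Phi_r(n_\delta/\log\log n_\delta)$. If the exponents are known, use the single choice \eqref{tune} in place of the grid. Then $|\mathcal F|\le k$ and $n''\asymp n_\delta$.
\end{proof}

\section{Further Discussion and Perspectives}\label{sec:disc}

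\subsection{From the old rate to the new}

We verify that $\muH\vee1<\mu_{\rm FW}$ for all parameters, so that Theorem \ref{thm:rate} always improves \eqref{old} by a power of $n$. Write $\mu_{\rm FW}=(1+q)Q$. Since $\alpha\le2$ and $\alpha\le2\epsilon/\beta$,
\[
Q\ge\max\Big\{1+\frac\beta2,\ \frac12+\frac{\beta p}{2\epsilon}\Big\}>1 .
\]
On the other hand, $\muH-q/2\le\beta+\frac12+(1-\epsilon)_+\tau$. If $\epsilon\ge1$, the right side is at most $1+\beta/2$. If $\epsilon<1$, it equals $\frac12+\frac{\beta p}{2\epsilon}$ for $\beta>\epsilon/p$, and it equals $1+(\beta p-\epsilon)/2\le1$ otherwise. Hence $\muH\le Q+q/2<(1+q)Q$. The power of $\log(1/\delta)$ also drops from two to less than one.

The gain has two sources. Lemma \ref{lem:grad} measures the noise through a norm of the leverage, in place of a cover of a whole ball at one resolution. Proposition \ref{prop:oracle} localizes $\fz$ in a single step, so no iteration over radii is needed.

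\subsection{What causes the phase transition?}

The transition needs both unbounded conditional moments and uneven leverage. It is absent for $r=\infty$, since $q_\infty\le0$. In that case Theorem \ref{thm:upper} gives $n^{-2\beta\theta/(\beta+q\theta)}$ for every input distribution and every $\beta\in(0,1]$. For $\epsilon\ge1$ this is the light-tailed benchmark, obtained without an embedding condition. The same theorem keeps this rate for unbounded $a\in L^r$ whenever $q>q_r$.

The transition also disappears when the leverage is uniformly of order $\lambda^{-q/2}$. This holds for Sobolev spaces on a cube when the input density is bounded below.

\begin{corollary}
Let Assumptions \ref{A1} and \ref{A3} hold with $r=2$, and let $\|h\|_{\infty,\rho}\preccurlyeq\lambda^{-q/2}$ for $\lambda\le1$. Suppose that $\epsilon\ge1$ or $\beta\ge\theta q/2$. Then, for large $n_\delta$ and suitable $\sigma,\lambda$, with probability at least $1-\delta$,
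\[
\|\fz-\fs\|_{2,\rho}^2\preccurlyeq n_\delta^{-2\beta\theta/(\beta+q\theta)} .
\]
\end{corollary}

\begin{proof}
Take $\bar h\asymp\lambda^{-q/2}$ and use $\Lambda\le\bar h$. Put $\mu=\frac\beta{2\theta}+\frac q2$ and $\tau'=\frac12\max\{\beta/\epsilon,\,q/2-\beta\}$, and choose $\lambda=B'n_\delta^{-1/\mu}$ and $\sigma=B\lambda^{-\tau'}$. The hypotheses give
\[
\beta+\frac q2+(1-\epsilon)_+\tau'=\mu,\qquad\tau'+\frac q4+\frac\beta2\le\mu .
\]
Choosing $B$ and then $B'$ large, as in the proof of Theorem \ref{thm:rate}, yields $\mathcal E\le(c_\beta+2)\lambda^\beta$ and the second condition in \eqref{cond}. The first condition holds for large $n_\delta$ because $\mu>q/2$. Apply Proposition \ref{prop:oracle}.
\end{proof}

\subsection{The scope of the optimality statements}

Our lower bounds are worst-case statements over $\mathcal P_r$, and the least favorable input distribution depends on $n$. A fixed regular design can allow a faster rate, as the corollary shows. The logarithm at $q=q_r$ is proved necessary for $K_q$, but not for Sobolev kernels. Theorem \ref{thm:huberlower} concerns deterministic tuning. For $\beta\le\epsilon/p$, we do not claim that Theorem \ref{thm:rate} is sharp for $\fz$, except where it meets $\Phi_2$. The range $1\le r<2$ is not treated.

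\section{Conclusion}\label{sec:conc}

Under the weak moment, covering and approximation conditions of Feng and Wu, the minimax prediction error is of order $\Phi_2(n)$. Regularized Huber regression converges polynomially faster than their bound for all parameter values, and it is optimal over a wide range that includes every well-specified problem. It can fall short when large noise sits at inputs of high leverage. A scale that depends on the leverage rank removes this loss and gives the optimal rate throughout.

\end{document}
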